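\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bn}{\bar n}
\newcommand{\Pzero}{\mathbf{P}_0}
\newcommand{\Nzero}{\mathbf{N}_0}
\newcommand{\Qzero}{\mathbf{Q}_0}
\newcommand{\Ezero}{\mathbf{E}_0}
\newcommand{\Ezerof}{\mathbf{E}_0^{f}}
\newcommand{\symd}{\mathbin{\triangle}}
\newcommand{\G}{\mathcal{G}}

\title{Sign Propagation across Vanishing Principal Minors\\ in Fully Semimonotone Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
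\maketitle

\begin{abstract}
Stone's conjecture, recently proved by Miri and Effati, says that a fully semimonotone $\Qzero$-matrix has no negative principal minor. Outside $\Qzero$ negative minors do occur, and Ghosh showed that the sign cannot change between two index sets that differ in one index. We extend this rule to index sets at any distance, for all fully semimonotone matrices $A$ of order $n$. Every face of the cube of index sets that carries minors of both signs contains a shortest path between two antipodal vertices along which all minors but one vanish. It follows that if the principal minors of a single order $k\le(n+1)/2$ are nonzero, then all principal minors of order at most $2k+1$ are nonnegative. In particular, nonvanishing at order $\lfloor n/2\rfloor$, or at order $\lceil n/2\rceil$, forces $A\in\Pzero$; no other order does. We also prove that, for $n\ge2$, the least possible number of vanishing principal minors of a fully semimonotone matrix outside $\Pzero$ is exactly $2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-2$, and we determine the extremal sign patterns of minors for $n\ge4$. For symmetric matrices the least number is $2^{n-1}$.
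\end{abstract}

\noindent\textbf{Keywords:} Linear complementarity problem, Fully semimonotone matrices, $\Pzero$-matrices, Principal minors, Principal pivotal transform, Sign reversal

\smallskip\noindent\textbf{MSC Classification:} 15A15, 15B48, 90C33

\section{Introduction}
\label{sec:intro}

Given $A\in\RR^{n\times n}$ and $q\in\RR^n$, the \emph{linear complementarity problem} $(q,A)$ is to find $z$ with
\[
  z\ge0,\qquad Az+q\ge0,\qquad z^t(Az+q)=0 .
\]
The problem is \emph{feasible} if the two inequalities can be satisfied, and $A$ is a $\Qzero$-matrix if every feasible problem $(q,A)$ has a solution.

Uniqueness of solutions is closely tied to the signs of the principal minors of $A$. The class $\Ezerof$ of \emph{fully semimonotone} matrices, due to Cottle and Stone \cite{CS}, consists of the matrices for which the solution is unique whenever $q$ is interior to a full-dimensional complementary cone. It contains the class $\Pzero$ of matrices with nonnegative principal minors, and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ shows that the inclusion is strict. This raises the question of which further conditions force an $\Ezerof$-matrix into $\Pzero$.

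Most work has concerned solvability conditions. Stone \cite{Stone} conjectured that $\Ezerof\cap\Qzero\subseteq\Pzero$. Murthy and Parthasarathy \cite{MP} proved this for $n\le4$, Cao \cite{Cao} for $n\le6$, and Miri and Effati \cite{ME} for all $n$. Related sufficient conditions appear in \cite{MND,MPS}.

Less is known when no solvability condition is imposed. Murthy and Parthasarathy showed that an $\Ezerof$-matrix of order at most $3$ with positive diagonal is in $\Pzero$, and that this is false in order $4$ \cite[Theorem~3.11, Example~3.12]{MP}. Ghosh \cite{Ghosh} considered the graph $\G(A)$ that the index sets with nonzero minor induce in the $n$-cube. His main theorem \cite[Theorems~3.1 and~3.3]{Ghosh} states that, for $A\in\Ezerof$, the sign of the minor is constant along the edges of $\G(A)$, and so on its components. Thus a matrix in $\Ezerof\setminus\Pzero$ has a vanishing principal minor \cite[Corollary~3.4]{Ghosh}. Since the $n$-cube is $n$-connected, the same argument yields $n$ of them. The theorem does not compare the signs on different components.

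\paragraph{Contributions.}
We prove a propagation rule that passes through vanishing minors, and we find exactly how many minors must vanish before a sign can change. Throughout, $A\in\Ezerof$ has order $n$, and $\Qzero$ is not assumed.
\begin{itemize}
  \item \emph{Antipodal paths} (Theorem~\ref{thm:path}). A face of the cube that carries minors of both signs contains a shortest path between two antipodal vertices on which all minors vanish, except at one interior vertex. The case of one-dimensional faces is Ghosh's theorem.
  \item \emph{Propagation from one order} (Theorem~\ref{thm:order}, Corollary~\ref{cor:middle}). If $k\le(n+1)/2$ and no principal minor of order $k$ vanishes, then all principal minors of order at most $2k+1$ are nonnegative. The case $k=0$, applied to the pivotal transforms of $A$, is again Ghosh's theorem, and the case $k=1$ is the theorem of Murthy and Parthasarathy. Nonvanishing at order $\lfloor n/2\rfloor$, or at order $\lceil n/2\rceil$, gives $A\in\Pzero$.
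  \item \emph{The number of vanishing minors} (Theorem~\ref{thm:count}). If $A\notin\Pzero$, then at least
  \begin{equation}
    \label{eq:f}
    f(n)=2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-2
  \end{equation}
  principal minors vanish, and at least $2^{n-1}$ if $A$ is symmetric. For $n\ge4$ we characterize the matrices with exactly $f(n)$ vanishing minors by the signs of their minors. Proposition~\ref{prop:growth} gives a further bound that grows with the numbers of positive and negative minors.
  \item \emph{Sharpness} (Section~\ref{sec:examples}). The counts $f(n)$ and $2^{n-1}$ are attained for every $n\ge2$. Neither the order $2k+1$ nor the range $k\le(n+1)/2$ can be increased. For every $n\ge5$, our criteria apply to a matrix that is not in $\Qzero$ and whose graph $\G(A)$ is disconnected.
\end{itemize}
These results do not use the theorem of Miri and Effati. They give information on the matrices outside $\Qzero$, which that theorem does not cover.

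Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:main} proves the propagation theorems and Section~\ref{sec:count} the counting theorems. The examples are in Section~\ref{sec:examples}, and Section~\ref{sec:discussion} poses an open question.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $\bn=\{1,\dots,n\}$. For $\alpha,\beta\subseteq\bn$, the symbols $|\alpha|$, $\bar\alpha$ and $\alpha\symd\beta$ denote cardinality, complement and symmetric difference, and $A_{\alpha\beta}$ is the submatrix on rows $\alpha$ and columns $\beta$. The unit vectors are $e_i$. We put
\[
  d_A(\alpha)=\det A_{\alpha\alpha},\qquad d_A(\emptyset)=1 .
\]
The set $\alpha$ is \emph{positive}, \emph{negative} or \emph{null} according to the sign of $d_A(\alpha)$, and \emph{valid} if it is not null. In particular $\emptyset$ is positive. The number of null sets is $\zeta(A)$.

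The subsets of $\bn$ are the vertices of the $n$-cube, with distance $|\alpha\symd\beta|$. A \emph{face} of dimension $|\delta|$ is a family
\[
  \Phi(\alpha,\delta)=\{\alpha\symd\sigma:\sigma\subseteq\delta\}.
\]
Any vertex of the face can serve as $\alpha$. Two of its vertices are \emph{antipodal} if their symmetric difference is $\delta$. Each $i\in\delta$ divides the face into two opposite \emph{facets}, formed by the vertices that contain $i$ and by those that do not. A face is \emph{mixed} if it has both a positive and a negative vertex.

\subsection{Matrix classes and PPTs}

\begin{definition}
  A vector $x\ne0$ is a \emph{reversing vector} of $A$ if $x_i(Ax)_i<0$ whenever $x_i\ne0$. We put $\sigma_+(x)=\{i:x_i>0\}$ and $\sigma_-(x)=\{i:x_i<0\}$.
\end{definition}

The use of sign reversal to study principal minors is classical; see Fiedler and Pt\'ak \cite{FP}.

\begin{definition}
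  \label{def:classes}
  Let $A\in\RR^{n\times n}$.
  \begin{enumerate}[label=(\alph*)]
    \item $A\in\Pzero$ if no set is negative, and $A\in\Nzero$ if no nonempty set is positive.
    \item $A\in\Ezero$ ($A$ is \emph{semimonotone}) if $A$ has no nonnegative reversing vector.
    \item For a valid set $\alpha$, the \emph{principal pivotal transform} (PPT) of $A$ is, in blocks indexed by $\alpha$ and $\bar\alpha$,
    \[
      A^\alpha=\begin{pmatrix}
        A_{\alpha\alpha}^{-1}&-A_{\alpha\alpha}^{-1}A_{\alpha\bar\alpha}\\
        A_{\bar\alpha\alpha}A_{\alpha\alpha}^{-1}&A_{\bar\alpha\bar\alpha}-A_{\bar\alpha\alpha}A_{\alpha\alpha}^{-1}A_{\alpha\bar\alpha}
      \end{pmatrix},\qquad A^\emptyset=A .
    \]
    \item $A\in\Ezerof$ if $A^\alpha\in\Ezero$ for all valid $\alpha$.
  \end{enumerate}
\end{definition}

The next lemma lists the known facts that we need; see \cite{CPS}, \cite[Remark~1.5]{MP} and \cite[Lemmas~2.3, 2.4 and~4.2]{Ghosh}.

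\begin{lemma}[Standard facts]
  \label{lem:facts}
  Let $\alpha$ be a valid set of $A$.
  \begin{enumerate}[label=(\roman*)]
    \item $y=Ax$ if and only if $A^\alpha(y_\alpha,x_{\bar\alpha})=(x_\alpha,y_{\bar\alpha})$.
    \item $d_{A^\alpha}(\sigma)=d_A(\alpha\symd\sigma)/d_A(\alpha)$ for all $\sigma\subseteq\bn$.
    \item $\Ezerof$ is closed under principal submatrices, PPTs and direct sums.
    \item $\Pzero\subseteq\Ezerof\subseteq\Ezero$.
  \end{enumerate}
\end{lemma}

By (ii) and (iii), if $A\in\Ezerof$ and $\alpha$ is valid, the minors of $A$ on the face $\Phi(\alpha,\delta)$ are, up to the common factor $d_A(\alpha)$, the principal minors of the $\Ezerof$-matrix $(A^\alpha)_{\delta\delta}$.

\section{Sign propagation across vanishing minors}
\label{sec:main}

\begin{lemma}[Reversing vectors give null sets]
  \label{lem:null}
  If $x$ is a reversing vector of $A\in\Ezerof$, then $\sigma_+(x)$ and $\sigma_-(x)$ are null.
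\end{lemma}
\begin{proof}
  After passing to the principal submatrix on the support of $x$, we may assume that $x$ has no zero entry. Put $y=Ax$ and $\alpha=\sigma_-(x)$. Then $(y_\alpha,x_{\bar\alpha})>0$ and $(x_\alpha,y_{\bar\alpha})<0$. If $\alpha$ were valid, $A^\alpha$ would map the first vector to the second, contrary to $A^\alpha\in\Ezero$. For $\sigma_+(x)$, replace $x$ by $-x$.
\end{proof}

For nonsingular matrices, the splitting of the indices in the next lemma is contained in the block form of \cite[Theorem~3.4]{MP}. We need singular matrices as well, and we need the splitting to come from an eigenvector, so we give a direct proof.

\begin{lemma}[Semimonotone $\Nzero$-matrices]
  \label{lem:N0}
  Let $N\in\Ezero\cap\Nzero$ have at least one negative set, and let $\rho$ be the union of its negative sets. There are $t>0$ and $x\in\RR^\rho$, with no zero entry, such that $N_{\rho\rho}x=-tx$ and every negative set of $N$ meets both $\sigma_+(x)$ and $\sigma_-(x)$.
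\end{lemma}
\begin{proof}
  Replace $N$ by $N_{\rho\rho}$. Consider first any $M\in\Nzero$ indexed by $\rho$ that has a negative set. For $\sigma\subseteq\rho$ and $t>0$ put
  \[
    g_\sigma(t)=t^{-|\sigma|}\det(M_{\sigma\sigma}+tI)=1+\sum_{\emptyset\ne\tau\subseteq\sigma}d_M(\tau)\,t^{-|\tau|}.
  \]
  The function $g_\rho$ increases strictly from $-\infty$ to $1$. It therefore has a unique zero $t(M)>0$, which depends continuously on $M$ among such matrices. Suppose also that the negative sets of $M$ cover $\rho$. For $\sigma\subsetneq\rho$ the sum $g_\sigma$ then omits a negative term of $g_\rho$, so $g_\sigma(t(M))>0$. Thus $M+t(M)I$ is singular, while all its proper principal submatrices are nonsingular. Its kernel is consequently a line spanned by a vector with no zero entry.

  Apply this to $M=N$ to obtain $t$ and $x$. Suppose that $x$ has constant sign on some negative set $\gamma$, say $x_\gamma>0$. For $0\le s\le1$, let $M(s)$ arise from $N$ by multiplying the rows outside $\gamma$ by $s$. Then
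  \[
    d_{M(s)}(\tau)=s^{|\tau\setminus\gamma|}\,d_N(\tau).
  \]
  Hence $M(s)\in\Nzero$, and $\gamma$ is a negative set of $M(s)$, for all $s\in[0,1]$. So $t_s=t(M(s))$ is positive and continuous on $[0,1]$.

  For $s>0$, the matrices $M(s)$ and $N$ have the same negative sets. Fix $i\in\gamma$, and let $x(s)$ be the unit vector in the kernel of $M(s)+t_sI$ with $x(s)_i>0$. It has no zero entry, and it is continuous on $(0,1]$ by Cramer's rule. Since $x(1)_\gamma>0$, we have $x(s)_\gamma>0$ on $(0,1]$.

  Let $u$ be a limit point of $x(s)$ as $s\to0$. Then $u\ne0$, $u_\gamma\ge0$ and $M(0)u=-t_0u$. The rows outside $\gamma$ give $u_j=0$ for $j\notin\gamma$, and the remaining rows give $(Nu)_\gamma=-t_0u_\gamma$. So $u$ is a nonnegative reversing vector of $N$, a contradiction.
\end{proof}

\begin{theorem}[Antipodal paths]
  \label{thm:path}
  Let $A\in\Ezerof$, let $\alpha$ be valid, and let $\Phi(\alpha,\delta)$ be a mixed face of dimension $m$. There are sets $\sigma_0,\dots,\sigma_m\subseteq\delta$ and an integer $r$ with $0<r<m$ such that
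  \begin{enumerate}[label=(\alph*)]
    \item consecutive sets differ in one index, and $\sigma_m=\delta\setminus\sigma_0$;
    \item $d_A(\alpha\symd\sigma_i)=0$ for every $i\ne r$;
    \item $d_A(\alpha)\,d_A(\alpha\symd\sigma_r)<0$, and both $\sigma_{r-1}$ and $\sigma_{r+1}$ are subsets of $\sigma_r$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Replacing $A$ by $(A^\alpha)_{\delta\delta}$, we may assume that $\alpha=\emptyset$, $\delta=\bn$ and $A\notin\Pzero$.

  \emph{Step 1: a minimal negative set.} Let $\gamma$ be a negative set that is minimal under inclusion. As in \cite[Proposition~3.7]{Ghosh}, consider $N=A_{\gamma\gamma}^{-1}\in\Ezerof$. By Lemma~\ref{lem:facts}(ii),
  \[
    d_N(\tau)=d_A(\gamma\setminus\tau)/d_A(\gamma)\qquad(\tau\subseteq\gamma).
  \]
  Hence $N\in\Nzero$ and $d_N(\gamma)<0$. Lemma~\ref{lem:N0} gives $t>0$ and $x\in\RR^\gamma$ with $A_{\gamma\gamma}x=-t^{-1}x$. The sets $\lambda=\sigma_+(x)$ and $\mu=\sigma_-(x)$ are nonempty and partition $\gamma$, and $d_N(\tau)=0$ for every nonempty $\tau$ contained in one of them. In terms of $A$,
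  \begin{equation}
    \label{eq:inside}
    d_A(\sigma)=0\qquad\text{if }\lambda\subseteq\sigma\subsetneq\gamma\ \text{ or }\ \mu\subseteq\sigma\subsetneq\gamma .
  \end{equation}
  Extended by zeros, $x$ is a reversing vector of $A$.

  \emph{Step 2: enlarging the support.} Let $x$ be any reversing vector of $A$, with support $\rho$, and suppose that $a_{lj}\ne0$ for some $l\notin\rho$ and $j\in\rho$. By a small change of $x_j$ we can arrange that $c=(Ax)_l\ne0$, while $x$ remains reversing and keeps its signs. Put $x'=x-\varepsilon ce_l$. For small $\varepsilon>0$ we still have $x'_i(Ax')_i<0$ for $i\in\rho$, and
  \[
    x'_l(Ax')_l=-\varepsilon c^2(1-\varepsilon a_{ll})<0 .
  \]
  So $x'$ is reversing. One of the two sets $\sigma_\pm$ has gained the index $l$, and the other is unchanged. Both are null by Lemma~\ref{lem:null}.

  Start from the vector of Step~1 and repeat this operation as long as possible. The final vector $x$ has a support $\rho$ such that $\rho=\bn$ or $A_{\bar\rho\rho}=0$. In the second case, block triangularity gives
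  \[
    d_A(\sigma_+(x)\cup\tau)=d_A(\sigma_+(x))\,d_A(\tau)=0\qquad(\tau\subseteq\bar\rho),
  \]
  and we add the indices of $\bar\rho$ to $\sigma_+(x)$ one at a time. In both cases we obtain a partition $\bn=S\cup T$ and two chains of null sets, one from $\lambda$ to $S$ and one from $\mu$ to $T$, each growing by one index per step.

  \emph{Step 3: the path.} Descend the first chain from $S$ to $\lambda$. Add the indices of $\mu$ one at a time to reach $\gamma$. Delete the indices of $\lambda$ one at a time to reach $\mu$. Finally, ascend the second chain to $T$. The number of steps is
  \[
    |S\setminus\lambda|+|\mu|+|\lambda|+|T\setminus\mu|=n .
  \]
  By \eqref{eq:inside} and Step~2, every set on this path other than $\gamma$ is null. Since $\lambda$ and $\mu$ are nonempty, $\gamma$ is an interior vertex of the path and contains both of its neighbours.
\end{proof}

\begin{corollary}
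  \label{cor:pair}
  Let $A\in\Ezerof$.
  \begin{enumerate}[label=(\alph*)]
    \item Every mixed face has two antipodal null vertices. Equivalently, two valid sets have the same sign whenever some face containing both has no such pair.
    \item If there is no $\sigma\subseteq\bn$ with $d_A(\sigma)=d_A(\bar\sigma)=0$, then $A\in\Pzero$.
  \end{enumerate}
\end{corollary}
\begin{proof}
  For (a), take the two ends of the path. For (b), apply (a) to the whole cube.
\end{proof}

\begin{theorem}[Propagation from one order]
  \label{thm:order}
  Let $A\in\Ezerof$, let $\alpha$ be valid, and let $k$ be an integer with $0\le k\le(n+1)/2$. Suppose that every set at distance exactly $k$ from $\alpha$ is valid. Then
  \[
    d_A(\alpha)\,d_A(\beta)\ge0\qquad\text{whenever }|\alpha\symd\beta|\le2k+1 .
  \]
  In particular, if no principal minor of order $k$ vanishes, then all principal minors of order at most $2k+1$ are nonnegative.
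\end{theorem}
\begin{proof}
  Suppose that the inequality fails for some $\beta$. Put $m=\min\{n,2k+1\}$. Then $2k-1\le m\le2k+1$, so $k$ equals $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$. Choose $\delta\supseteq\alpha\symd\beta$ with $|\delta|=m$, and apply Theorem~\ref{thm:path} to the mixed face $\Phi(\alpha,\delta)$.

  By part (c) of that theorem, $|\sigma_{r-1}|=|\sigma_{r+1}|$. So the sequence $|\sigma_0|,\dots,|\sigma_m|$ changes by at most $1$ per step even after the term $|\sigma_r|$ is removed. Its first and last terms have sum $m$, so the shortened sequence takes both of the values $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Thus $|\sigma_i|=k$ for some $i\ne r$, and $\alpha\symd\sigma_i$ is a null set at distance $k$ from $\alpha$. This is a contradiction. The last assertion is the case $\alpha=\emptyset$.
\end{proof}

\begin{corollary}[The middle orders]
  \label{cor:middle}
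  Let $A\in\Ezerof$, and let $k$ be either $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$. If no principal minor of order $k$ vanishes, then $A\in\Pzero$.
\end{corollary}
\begin{proof}
  Here $k\le(n+1)/2$ and $2k+1\ge n$.
\end{proof}

\begin{remark}[Relation to earlier results]
  Theorem~\ref{thm:order} with $k=0$ is \cite[Theorem~3.1]{Ghosh}, and with $k=1$, $\alpha=\emptyset$ and $n\le3$ it is \cite[Theorem~3.11]{MP}. In his work on Stone's conjecture, Cao \cite[Theorem~1.1]{Cao} described a mixed face of the smallest dimension: it comes from a signed cycle and has only two valid vertices. Theorem~\ref{thm:path} applies to every mixed face, including those in which most vertices are valid.
\end{remark}

\section{The number of vanishing minors}
\label{sec:count}

The function $f$ of \eqref{eq:f} satisfies $f(2)=2$ and, as one checks separately for even and odd $m$,
\begin{equation}
  \label{eq:rec}
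  2f(m-1)-f(m)=2^{\lfloor m/2\rfloor}-2\qquad(m\ge3).
\end{equation}
Hence $f(m)\le2f(m-1)$ for $m\ge3$, with strict inequality for $m\ge4$, and $f(m)\le2^{m-1}$ for $m\ge2$. We treat two kinds of mixed faces in turn.

\begin{lemma}[A sign that occurs once]
  \label{lem:once}
  Let $A\in\Ezerof$, and let $\Phi=\Phi(\beta,\delta)$ be a mixed face of dimension $m$ in which the valid set $\beta$ is the only vertex of its sign. There is a partition $\delta=S\cup T$ such that $\beta\symd\sigma$ is null for every nonempty $\sigma$ contained in $S$ or in $T$. Hence $\Phi$ has at least $2^{|S|}+2^{|T|}-2\ge f(m)$ null vertices. If $A$ is symmetric, it has at least $2^{m-1}$.
\end{lemma}
\begin{proof}
  The matrix $N=(A^\beta)_{\delta\delta}$ lies in $\Ezero\cap\Nzero$ and has a negative set. Take $x$ from Lemma~\ref{lem:N0}, and put $S=\sigma_+(x)$ and $T=\delta\setminus S$. A nonempty subset of $S$ or of $T$ is neither positive nor negative for $N$, which proves the first assertion. Subject to $|S|+|T|=m$, the sum $2^{|S|}+2^{|T|}$ is smallest exactly when the two sizes differ by at most one.

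  If $A$ is symmetric, the formula for $A^\beta$ gives $|n_{ij}|=|n_{ji}|$. The principal minors of orders one and two inside $S$ and inside $T$ vanish, so $N_{SS}=0$ and $N_{TT}=0$. Then $d_N(\sigma)=0$ unless $|\sigma\cap S|=|\sigma\cap T|$. In particular, all $2^{m-1}$ sets of odd size are null for $N$.
\end{proof}

\begin{lemma}[Both signs occur twice]
  \label{lem:twice}
  Let $A\in\Ezerof$, and let $\Phi$ be a face of dimension $m$ with at least two positive and two negative vertices. Then $m\ge3$, and one of the following holds:
  \begin{enumerate}[label=(\roman*)]
    \item two opposite facets of $\Phi$ are both mixed;
    \item $\Phi$ has a mixed facet and at least $2^{m-2}$ null vertices outside that facet.
  \end{enumerate}
\end{lemma}
\begin{proof}
  By Corollary~\ref{cor:pair}(a), $\Phi$ also has two null vertices, so $2^m\ge6$. Choose an index $i$ in which two negative vertices differ, and an index $j$ in which two positive vertices differ. Assume that (i) fails. Both facets defined by $i$ contain a negative vertex, so all positive vertices lie in one of them, say $\Psi$, and $\Psi$ is mixed. In particular $i\ne j$. In the same way, all negative vertices lie in one facet $\Psi'$ defined by $j$. The $2^{m-2}$ vertices of $\Phi$ outside $\Psi\cup\Psi'$ are null.
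\end{proof}

\begin{theorem}[Least number of vanishing minors]
  \label{thm:count}
  Let $A\in\Ezerof\setminus\Pzero$ have order $n$. Then $n\ge2$, and the following hold.
  \begin{enumerate}[label=(\alph*)]
    \item $\zeta(A)\ge f(n)=2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-2$.
    \item If $A$ has at least two positive sets, counting $\emptyset$, and at least two negative sets, then $n\ge3$ and $\zeta(A)\ge2f(n-1)$.
    \item Let $n\ge4$. Then $\zeta(A)=f(n)$ if and only if there are a PPT $N$ of $A$ and a partition $\bn=S\cup T$ with $|S|=\lfloor n/2\rfloor$ such that $d_N(\sigma)=0$ for all nonempty $\sigma$ contained in $S$ or in $T$, and $d_N(\sigma)<0$ for all $\sigma$ meeting both.
    \item If $A$ is symmetric, then $\zeta(A)\ge2^{n-1}$.
  \end{enumerate}
  The bounds in (a) and (d) are attained for every $n\ge2$, and the bound in (b) for every $n\ge3$.
\end{theorem}
\begin{proof}
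  By Theorem~\ref{thm:path}, every mixed face has dimension at least $2$. The whole cube is mixed, so $n\ge2$.

  (a), (b) We show by induction on $m$ that a mixed face $\Phi$ of dimension $m$ has at least $f(m)$ null vertices. If $\Phi$ has only one positive vertex or only one negative vertex, this is Lemma~\ref{lem:once}. Otherwise Lemma~\ref{lem:twice} gives $m\ge3$. Together with the induction hypothesis, it shows that the number of null vertices is at least
  \[
    \min\{\,2f(m-1),\ f(m-1)+2^{m-2}\,\}=2f(m-1)\ge f(m).
  \]
  Taking $\Phi$ to be the whole cube proves (a) and (b).

  (c) Suppose that $\zeta(A)=f(n)$. By (b) and \eqref{eq:rec}, some valid set $\beta$ is the only one of its sign, so $N=A^\beta\in\Nzero$. Take $S$ and $T$ from Lemma~\ref{lem:once}, named so that $|S|\le|T|$. Equality forces $|S|=\lfloor n/2\rfloor$, and it leaves $N$ no null sets other than the nonempty subsets of $S$ and of $T$. So every set meeting both parts is negative. The converse holds because $\zeta(N)=\zeta(A)$ by Lemma~\ref{lem:facts}(ii).

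  (d) Repeat the induction with $2^{m-1}$ in place of $f(m)$, using the last assertion of Lemma~\ref{lem:once}. Each case of Lemma~\ref{lem:twice} gives at least $2^{m-2}+2^{m-2}$ null vertices.

  Matrices attaining the bounds are given in Examples~\ref{ex:W} and~\ref{ex:sums}.
\end{proof}

When both signs occur often, Corollary~\ref{cor:pair} gives more. The induction in the next proof is of the kind used for sumsets in the cube by Woodall \cite{Woodall} and by Hajela and Seymour \cite{HS}.

\begin{proposition}
  \label{prop:growth}
  Let $A\in\Ezerof$ have $p$ positive sets and $\nu$ negative sets, and put $\theta=\log_2(3/2)$. Then
  \[
    \binom{\zeta(A)}{2}\ \ge\ \max\{\,p\,\nu^{\theta},\ \nu\,p^{\theta}\,\}.
  \]
\end{proposition}
\begin{proof}
  A face is determined by any pair of its antipodal vertices. By Corollary~\ref{cor:pair}(a), there are therefore at most $\binom{\zeta(A)}{2}$ mixed faces. It suffices to show that, for any two families $\mathcal A,\mathcal B$ of vertices of the $n$-cube, at least $|\mathcal A|^\theta|\mathcal B|$ faces meet both.

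  This is clear for $n=0$. For $n\ge1$, let $a_0,a_1$ and $b_0,b_1$ be the sizes of the two families in the facets defined by the index $n$, labelled so that $a_0\ge a_1$. A face either lies in one of these facets or is the full preimage of a face of the $(n-1)$-cube under deletion of the index $n$. The images of $\mathcal A$ and $\mathcal B$ under this deletion have at least $a_0$ and $\max\{b_0,b_1\}$ members. By induction, it remains to check that
  \[
    a_0^\theta b_0+a_1^\theta b_1+a_0^\theta\max\{b_0,b_1\}\ \ge\ (a_0+a_1)^\theta(b_0+b_1).
  \]
  Both sides are linear in $(b_0,b_1)$ on each of the cones $b_0\ge b_1\ge0$ and $b_1\ge b_0\ge0$. So we need only consider the points $(1,0)$, $(0,1)$ and $(1,1)$. The first two are settled by $(a_0+a_1)^\theta\le a_0^\theta+a_1^\theta\le2a_0^\theta$.

  For the third we may assume $a_0>0$. With $s=a_1/a_0\in[0,1]$, we need $\varphi(s)=2+s^\theta-2(1+s)^\theta\ge0$. We have $\varphi(0)=\varphi(1)=0$, and $\varphi'(s)$ has the sign of the decreasing function $(1+1/s)^{1-\theta}-2$. So $\varphi$ first increases and then decreases, and it is nonnegative on $[0,1]$.
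\end{proof}

\section{Examples}
\label{sec:examples}

Our basic example has the block form of \cite[Theorem~3.4]{MP}. Its entries are chosen so that only the principal minors inside the two diagonal blocks vanish.

\begin{example}[The extremal matrices]
  \label{ex:W}
  Let $a,b\ge1$, $n=a+b$, $S=\{1,\dots,a\}$ and $T=\bn\setminus S$. Put
  \[
    W=W_{a,b}=\begin{pmatrix}U_a&\mathbf 1\\ \mathbf 1&U_b\end{pmatrix},
  \]
  where each block $\mathbf 1$ consists of ones, and $U_a,U_b$ have entries $-1$ above the diagonal and $0$ elsewhere. Then $W\in\Ezerof$ and, for $\sigma\ne\emptyset$,
  \begin{equation}
    \label{eq:W}
    d_W(\sigma)=\begin{cases}
      0&\text{if $\sigma\subseteq S$ or $\sigma\subseteq T$,}\\
      -1&\text{otherwise.}
    \end{cases}
  \end{equation}
  Thus $\zeta(W)=2^a+2^b-2$, which equals $f(n)$ when $a=\lfloor n/2\rfloor$.

  \smallskip\noindent\emph{Principal minors.} The first case of \eqref{eq:W} is clear. A principal submatrix meeting both blocks has the form $W_{a',b'}$, so it remains to show that $\det W_{a,b}=-1$. If $a\ge2$, row $1$ minus row $2$ equals $-e_2^t$, and columns $1$ and $2$ agree below the first row. Subtracting row $2$ from row $1$ and expanding along the new row gives $\det W_{a,b}=\det W_{a-1,b}$. The same reduction applies to $b$, and $\det W_{1,1}=-1$.

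  \smallskip\noindent\emph{Reversing vectors.} Let $x$ be a reversing vector of $W$, and put $y=Wx$. Suppose that the support of $x$ meets $S$ in the indices $i_1<\dots<i_r$, with $r\ge1$. Then
  \[
    y_{i_r}=\sum_{j\in T}x_j,\qquad y_{i_{h-1}}=y_{i_h}-x_{i_h}\quad(2\le h\le r).
  \]
  Since $-x_{i_h}$ has the sign of $y_{i_h}$, all the $y_{i_h}$ have the same sign. So $\sum_{j\in T}x_j\ne0$, and every nonzero entry of $x_S$ has the sign opposite to this sum. The same holds with $S$ and $T$ interchanged. Hence the support of $x$ meets both blocks, and the nonzero entries are positive in one block and negative in the other. In particular,
  \begin{equation}
    \label{eq:rev}
    \sigma_-(x)\text{ is a nonempty subset of $S$ or of $T$.}
  \end{equation}

  \smallskip\noindent\emph{$W\in\Ezerof$.} By \eqref{eq:rev}, $W\in\Ezero$. Let $\alpha\ne\emptyset$ be valid, so that $\alpha$ meets both blocks. Suppose that $W^\alpha$ has a nonnegative reversing vector $u$, with support $\rho$, and put $v=W^\alpha u$. By Lemma~\ref{lem:facts}(iv), $(W^\alpha)_{\rho\rho}\notin\Pzero$. But $d_{W^\alpha}(\sigma)=-d_W(\alpha\symd\sigma)$ is negative only for $\sigma=\alpha$. Hence $\alpha\subseteq\rho$. By Lemma~\ref{lem:facts}(i), the vector $x=(v_\alpha,u_{\bar\alpha})$ satisfies $Wx=(u_\alpha,v_{\bar\alpha})$. So $x$ is a reversing vector of $W$ with $\sigma_-(x)=\alpha$, contrary to \eqref{eq:rev}.
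\end{example}

\begin{example}[The other two bounds]
  \label{ex:sums}
  Passing from $B$ to $B\oplus(1)$ preserves $\Ezerof$ and doubles the numbers of positive, negative and null sets. So for $n\ge3$, the matrix $W_{a,b}\oplus(1)$ with $a=\lfloor(n-1)/2\rfloor$ and $b=\lceil(n-1)/2\rceil$ attains the bound in Theorem~\ref{thm:count}(b). For $n\ge2$, the symmetric matrix $W_{1,1}\oplus I_{n-2}$ attains the bound in Theorem~\ref{thm:count}(d).
\end{example}

\begin{example}[Theorem~\ref{thm:order} is sharp]
  \label{ex:order}
  Let $k\ge0$ and $n\ge2k+2$, and put $W=W_{k+1,k+1}$. By Lemma~\ref{lem:facts}(ii), $d_{W^{-1}}(\sigma)=-d_W(\bar\sigma)$, the complement being taken in $\{1,\dots,2k+2\}$. This equals $1$ when $|\sigma|\le k$, because $\bar\sigma$ then meets both blocks. So all principal minors of order at most $k$ of the $\Ezerof$-matrix $W^{-1}\oplus I_{n-2k-2}$ equal $1$, while one of order $2k+2$ equals $-1$. The order $2k+1$ therefore cannot be raised. For $k=1$ this was known from \cite[Example~3.12]{MP}.

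  Now let $n\ge2$ and $\lceil n/2\rceil<k\le n$. By \eqref{eq:W}, every principal minor of order $k$ of $W_{\lfloor n/2\rfloor,\lceil n/2\rceil}$ equals $-1$. So the restriction $k\le(n+1)/2$ is needed. The two constructions together show that Corollary~\ref{cor:middle} holds for no other order $k\in\{0,\dots,n\}$.
\end{example}

\begin{example}[Outside $\Qzero$, with $\G(A)$ disconnected]
  \label{ex:beyond}
  Let $L_m$ be the matrix of order $m$ with zero diagonal, entries $1$ above it and entries $-2$ below it. For $n\ge5$ put
  \[
    A=\begin{pmatrix}L_{n-1}&e_{n-1}\\0&1\end{pmatrix}.
  \]

  \noindent\emph{Principal minors.} Adding $t$ to every entry of $L_m$ gives a matrix whose determinant is affine in $t$. This matrix is triangular for $t=-1$ and for $t=2$. Interpolation yields
  \[
    \det L_m=\frac{2^m+2(-1)^m}{3},
  \]
  which is positive for $m\ge2$. Every principal submatrix of $L_{n-1}$ is some $L_m$, and $A$ is block triangular. Hence $A\in\Pzero\subseteq\Ezerof$, and the null sets are exactly $\{i\}$ and $\{i,n\}$ for $i<n$. The component of $\emptyset$ in $\G(A)$ consists of $\emptyset$ and $\{n\}$ alone.

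  \smallskip\noindent\emph{$A\notin\Qzero$.} For $q=e_n-e_{n-1}$, the vector $z=e_n$ is feasible. In a solution, $(Az+q)_n=z_n+1>0$ would force $z_n=0$. Then $(Az+q)_{n-1}=-1-2(z_1+\dots+z_{n-2})<0$, which is impossible.

  \smallskip
  Thus neither the component theorem of \cite{Ghosh} nor the theorem of \cite{ME} deduces $A\in\Pzero$ from $A\in\Ezerof$. Both Corollary~\ref{cor:middle} and Theorem~\ref{thm:count}(a) do, since $\lceil n/2\rceil\ge3$ and $\zeta(A)=2n-2<f(n)$.
\end{example}

\section{Discussion}
\label{sec:discussion}

For a fully semimonotone matrix, a change of sign requires far more than a disconnected graph $\G(A)$. A linear number of vanishing minors can disconnect the graph (Example~\ref{ex:beyond}). A negative minor, however, forces at least $f(n)\ge2^{n/2+1}-2$ minors to vanish. These include two on complementary index sets and at least one of each middle order (Theorem~\ref{thm:count}, Corollaries~\ref{cor:pair} and~\ref{cor:middle}).

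We have not determined the least value of $\zeta(A)$ when the numbers $p$ and $\nu$ of positive and negative sets are large, and we do not claim that Proposition~\ref{prop:growth} is sharp. The examples suggest the following question: \emph{does every $A\in\Ezerof$ satisfy}
\[
  \zeta(A)\ge2\sqrt{p\nu},\qquad\text{\emph{equivalently}}\qquad\sqrt p+\sqrt\nu\le2^{n/2}\ ?
\]
The second form is that of Seymour's inequality for incomparable families of sets \cite{Seymour}. By Theorem~\ref{thm:count}, the answer is yes when $\min\{p,\nu\}\le1$ and when $A$ is symmetric. Equality holds for all the matrices $W_{a,a}\oplus I$. The general case remains open.

\begin{thebibliography}{99}

\bibitem{Cao}
S.~Cao, On Stone's conjecture for fully semimonotone $Q_0$-matrices: signed Hamiltonian cycles, support restrictions, and the bound $m(A)\le n-3$, arXiv:2611.38511.

\bibitem{CPS}
R.~W. Cottle, J.-S. Pang and R.~E. Stone, \emph{The Linear Complementarity Problem}, Classics in Applied Mathematics 60, SIAM, Philadelphia, 2009.

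\bibitem{CS}
R.~W. Cottle and R.~E. Stone, On the uniqueness of solutions to linear complementarity problems, \emph{Math. Program.} 27 (1983), 191--213.

\bibitem{FP}
M.~Fiedler and V.~Pt\'ak, Some generalizations of positive definiteness and monotonicity, \emph{Numer. Math.} 9 (1966), 163--172.

\bibitem{Ghosh}
S.~Ghosh, Sign propagation of principal minors in fully semimonotone matrices and Stone's conjecture, arXiv preprint, August 2026.

\bibitem{HS}
D.~Hajela and P.~Seymour, Counting points in hypercubes and convolution measure algebras, \emph{Combinatorica} 5 (1985), 205--214.

\bibitem{ME}
S.~M. Miri and S.~Effati, A proof of Stone's conjecture on fully semimonotone matrices, arXiv:2612.48030.

\bibitem{MND}
S.~R. Mohan, S.~K. Neogy and A.~K. Das, On the classes of fully copositive and fully semimonotone matrices, \emph{Linear Algebra Appl.} 323 (2001), 87--97.

\bibitem{MP}
G.~S.~R. Murthy and T.~Parthasarathy, Some properties of fully semimonotone, $Q_0$-matrices, \emph{SIAM J. Matrix Anal. Appl.} 16 (1995), 1268--1286.

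\bibitem{MPS}
G.~S.~R. Murthy, T.~Parthasarathy and R.~Sridhar, On fully semimonotone matrices, \emph{Int. Game Theory Rev.} 15 (2013), 1340036.

\bibitem{Seymour}
P.~D. Seymour, On incomparable collections of sets, \emph{Mathematika} 20 (1973), 208--209.

\bibitem{Stone}
R.~E. Stone, \emph{Geometric Aspects of the Linear Complementarity Problem}, Ph.D. thesis, Department of Operations Research, Stanford University, 1981.

\bibitem{Woodall}
D.~R. Woodall, A theorem on cubes, \emph{Mathematika} 24 (1977), 60--62.

\end{thebibliography}
\end{document}
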